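\documentclass[prx,aps,twocolumn,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{definition}{Definition}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A short proof that narrow gorge landscapes are unrecoverable by basis pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Fontana, Rungger, Duncan and C\^{i}rstoiu that basis pursuit denoising cannot recover a narrow gorge landscape from polynomially many random samples. Placing a Dirichlet kernel on each sample gives a feasible point whose Fourier $\ell_1$ norm is too small to produce the gorge, and Markov's inequality finishes the argument. No model of the noise is needed. The same lines therefore prove the noiseless theorem, without its restriction on the number of frequencies.
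\end{abstract}

\maketitle

\section{Introduction}

A variational quantum algorithm (VQA) uses a quantum computer to evaluate a parameterised cost function. For common circuits this function is a trigonometric polynomial \cite{vidal,schuld}, so one may try to reconstruct it from a few evaluations and then optimise it classically. Fontana, Rungger, Duncan and C\^{i}rstoiu \cite{frdc} proposed Basis Pursuit Denoising (BPDN) \cite{chen} for this task, and compressed sensing has since been used to debug VQAs \cite{liu}.

Ref.~\cite{frdc} also found an obstruction. Some cost functions have a \emph{narrow gorge} \cite{cerezo,arrasmith}: their variance is exponentially small, yet somewhere they differ appreciably from their mean. Theorem~4 of \cite{frdc} states that BPDN cannot recover such a function from polynomially many random samples. Theorem~14 there is a noiseless version, with an extra condition on the number of frequencies. The two are proved separately, using two concentration lemmas, a failure criterion for Basis Pursuit and a lower bound on shot noise.

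Here we replace these arguments with one comparison, based on interpolation by the Dirichlet kernel.

Firstly, we recall the interpolation formula, which also gives the two positive theorems of \cite{frdc} in a few lines. This part is standard.

Secondly, we keep only the sampled terms of the formula. This proves the narrow gorge theorem, with or without noise, and is our main contribution. The truncated function is taken from Lemma~13 of \cite{frdc}. What we add is a sharp estimate of its norm and the observation that it stays feasible whatever the noise.

Finally, we explain why the sharp estimate is needed in the noiseless case.

\section{Recovery from a full grid}

Let $C(\bt)=\mathrm{tr}[O\,U(\bt)\rho_0U^\dagger(\bt)]$ be a periodic cost function on $N$ qubits with $d$ parameters, rescaled to have period $2\pi$ in each. We work with functions
\begin{equation}
f(\bt)=\sum_{\bk\in\Lambda}\hat f_{\bk}\,e^{i\bk\cdot\bt},
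\label{eq:poly}
\end{equation}
where $\Lambda\subset\mathbb{Z}^d$ is a box of $n$ frequencies containing $0$ and the spectrum of $C$. Let $G$ be the $n$-point grid of the corresponding Discrete Fourier Transform (DFT). The normalised Dirichlet kernel
\begin{equation}
K(\bt)=\frac1n\sum_{\bk\in\Lambda}e^{i\bk\cdot\bt}
\label{eq:K}
\end{equation}
satisfies (see Appendix~\ref{app:notation})
\begin{equation}
K(0)=1,\quad K=0\text{ on }G\setminus\{0\},\quad \|\hat K\|_1=1.
\label{eq:spike}
\end{equation}
A unit spike on the grid thus costs one unit of Fourier $\ell_1$ norm, however large the grid is. Fourier inversion writes the cost function as a sum of spikes:
\begin{equation}
C(\bt)=\sum_{\bx\in G}C(\bx)K(\bt-\bx).
\label{eq:interp}
\end{equation}

Theorems~1 and~3 of \cite{frdc} are the two cases below, in which this sum is short. By a rotation we mean a gate $e^{-iP\theta/2}$ with $P=P^\dagger$ and $P^2=I$.

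\begin{theorem}[Clifford variational circuits \cite{frdc}]
\label{thm:clifford}
Suppose the circuit has $M\in O(\log N)$ independently parameterised Pauli rotations and $\poly(N)$ fixed Clifford gates. Suppose the input is given as a superposition of $\poly(N)$ stabiliser states, and $O$ as a combination of $\poly(N)$ Pauli operators. Then all Fourier coefficients of $C$ can be computed classically in time $\poly(N)$.
\end{theorem}

\begin{theorem}[Correlated parameters \cite{frdc}]
\label{thm:corr}
Suppose the circuit has arbitrary fixed gates and $M\in O(\poly(N))$ rotations, each with angle equal to one of $d\in O(1)$ parameters. Then the DFT recovers $C$ from $\poly(N)$ samples in time $\poly(N)$.
\end{theorem}

We include the proofs in Appendix~\ref{app:positive}. They are not used in what follows.

\section{Recovery from random samples}

\subsection{The optimisation problem}

As in \cite{frdc}, the sampling matrix consists of $m$ random rows of the DFT matrix. In other words, each of the points $\bt_1,\dots,\bt_m$ is uniformly distributed on $G$. The quantum computer returns $y_i=C(\bt_i)+e_i$, where $e_i$ is the error due to a finite number of shots. Among functions $g$ of the form \eqref{eq:poly}, BPDN solves
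\begin{equation}
\min\|\hat g\|_1\quad\text{s.t.}\quad\frac1m\sum_{i=1}^m|g(\bt_i)-y_i|^2\le\epsilon .
\label{eq:bpdn}
\end{equation}
Definition~10 of \cite{frdc} sets the tolerance equal to the noise level
\begin{equation}
\epsilon_0:=\frac1m\sum_{i=1}^m|e_i|^2 .
\end{equation}
We allow any $\epsilon\ge\epsilon_0$, that is, any tolerance for which the true cost function is feasible. Noiseless Basis Pursuit is the case $\epsilon=\epsilon_0=0$. Appendix~\ref{app:variants} treats the penalised form of \eqref{eq:bpdn} and samples taken off the grid.

Recovering $C$ means determining it at every $\bt$ to a prescribed additive accuracy, which may be inverse polynomial in $N$.

\subsection{Basis pursuit misses the gorge}

Write $\mu$ and $\sigma$ for the mean and standard deviation of $C$ over uniform $\bt$. Let
\begin{equation}
h:=\max_{\bt}|C(\bt)-\mu|,
\end{equation}
and let $\bt^*$ attain the maximum.

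\begin{definition}[Narrow gorge]
A family of cost functions has a narrow gorge if $h\in\Omega(1/\poly(N))$ and $\sigma\in O(b^{-N})$ for some constant $b>1$.
\end{definition}

Ref.~\cite{frdc} measures the depth by $|C(\bt^*)|$ and takes $\mu=0$ in its lemmas, in which case the two definitions agree. Some centring is necessary, since otherwise the constant function $1$ would have a narrow gorge.

\begin{theorem}[Unrecoverability at every noise level]
\label{thm:main}
Let $C$ be a nonconstant periodic cost function. With probability at least $1-4m\sigma/h$ over the sample points, for all errors $e_i$ and all $\epsilon\ge\epsilon_0$, every solution $g$ of \eqref{eq:bpdn} satisfies
\begin{equation}
\|g-C\|_\infty>h/4 .
\end{equation}
In particular, if $C$ has a narrow gorge and $m\in O(\poly(N))$, then with probability at least $1-\poly(N)\,b^{-N}$ BPDN does not recover $C$, whatever the number of shots.
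\end{theorem}

This contains Theorems~4 and~14 of \cite{frdc}. In their setting, $\mu=0$, the whole argument is as follows. Delete the unsampled terms from \eqref{eq:interp} and call the result $z$. It agrees with $C$ at every sample point, so it is feasible. Hence any solution $g$ obeys
\begin{equation}
\boxed{\;\|g\|_\infty\le\|\hat g\|_1\le\|\hat z\|_1\le\sum_{i=1}^m|C(\bt_i)|.\;}
\label{eq:chain}
\end{equation}
The right side has expectation at most $m\sigma$. By Markov's inequality, $\|g\|_\infty\le tm\sigma$ with probability at least $1-1/t$. Taking $t=b^{N/2}$, the reconstruction is exponentially small everywhere, whereas $|C(\bt^*)|=h$.

An arbitrary mean takes one more triangle inequality. The proof in that generality is in Appendix~\ref{app:main}.

\subsection{How many frequencies does a gorge need?}

If $C$ has $s$ nonzero Fourier coefficients, the Cauchy--Schwarz inequality and Parseval's identity give
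\begin{equation}
h\le\sum_{\bk\ne0}|\hat C_{\bk}|\le\sqrt{s}\,\sigma\le\sqrt n\,\sigma .
\label{eq:cs}
\end{equation}
This is the usual uncertainty principle estimate \cite{donohostark}; see \cite{okumura} for a related use of Parseval's identity with barren plateaus. It shows that a narrow gorge needs $n\ge s\ge b^{2N}/\poly(N)$.

Theorem~14 of \cite{frdc} assumes that $n$ is subexponential, or that $n\sim c^N$ with $c<b^2$. By \eqref{eq:cs}, neither can hold for a centred narrow gorge. The assumption comes from a factor $\sqrt n$ in the estimate of $\|\hat z\|_1$ used there. No such factor appears in \eqref{eq:chain}.

For example, apply one $X$ rotation to each qubit of $|0\rangle^{\otimes N}$ and measure $Z^{\otimes N}$. Then $C=\prod_j\cos\theta_j$, with $\mu=0$, $h=1$ and $\sigma=2^{-N/2}$. Even from exact samples, Basis Pursuit returns a function bounded by $m2^{-N/4}$ with probability at least $1-2^{-N/4}$.

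\section{Discussion}

The only earlier proof of the narrow gorge theorem that we know is the one in \cite{frdc}. For noisy data it estimates the mean and variance of the Euclidean norm of $\mathbf C=(C(\bt_i))_i$, applies Chebyshev's inequality, and compares the result with the size of shot noise to show that the zero function is feasible. That test is made against the exact values $\mathbf C$, which is the case $e_i=0$, $\epsilon>0$ of Theorem~\ref{thm:main}. Against the measured values, with $\epsilon=\epsilon_0$, zero is feasible only if $2\,\mathbf C\cdot\mathbf e\le-\|\mathbf C\|_2^2$. For symmetric noise and $\mathbf C\neq0$ this has probability at most $1/2$.

Comparing with $z$ avoids the issue, because $z$ has exactly the same residual as $C$. The noise never has to be estimated, and one first moment replaces both concentration lemmas. We do not even need the sample points to be independent.

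The ingredients are familiar in compressed sensing. Cand\`es, Romberg and Tao \cite[Sec.~1.3]{crt} discuss signals whose samples all vanish, so that the reconstruction is zero. Controlling an $\ell_1$ minimiser through an interpolant of small norm is the idea behind the quotient property \cite{woj}.

A different line of work uses hypothesis testing to show that no post-processing can overcome exponential concentration \cite{thanasilp,saem}. Those results apply to more algorithms than ours. They assume polynomially many shots and concentration of the measurement outcome probabilities, whereas we need only concentration of the cost.

\section{Conclusion}

The failure of BPDN on narrow gorges follows from the fact that a grid spike has unit Fourier $\ell_1$ norm. Exponentially small samples can be fitted at exponentially small cost, and a function of small cost is small everywhere. This gives one proof for noisy and exact samples, for every decay rate and any number of frequencies.

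\onecolumngrid
\appendix

\begin{center}
{\bf APPENDIX}
\end{center}

\section{Conventions and the Dirichlet kernel}
\label{app:notation}

The box is $\Lambda=I_1\times\dots\times I_d$, where $I_j$ consists of $n_j$ consecutive integers, and $n=\prod_jn_j$. The grid is $G=\prod_j\{2\pi r/n_j:0\le r<n_j\}$, a group under addition modulo $2\pi$. We write $\|\hat f\|_1=\sum_{\bk}|\hat f_{\bk}|$, and $\|f\|_\infty$ is the maximum of $|f|$ over the whole torus. Thus $\|f\|_\infty\le\|\hat f\|_1$, and the point $\bt^*$ need not lie on the grid.

The sum of $n_j$ consecutive powers of an $n_j$-th root of unity is zero unless the root is $1$. Applied in each coordinate, this gives the values of $K$ in \eqref{eq:spike}. The norm is $\|\hat K\|_1=1$ because $K$ has $n$ coefficients equal to $1/n$.

The same sum shows that the modes $e^{i\bk\cdot\bt}$, $\bk\in\Lambda$, are orthonormal for the uniform distribution on $G$, as they are on the torus. So $C$ has the same mean $\mu=\hat C_0$ and variance $\sigma^2=\sum_{\bk\ne0}|\hat C_{\bk}|^2$ on both. Orthonormality also gives the DFT formula $\hat C_{\bk}=\frac1n\sum_{\bx\in G}C(\bx)e^{-i\bk\cdot\bx}$. Substituting it into \eqref{eq:poly} yields \eqref{eq:interp}.

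\section{Proofs of Theorems \ref{thm:clifford} and \ref{thm:corr}}
\label{app:positive}

A rotation equals $e^{-i\theta/2}(I+P)/2+e^{i\theta/2}(I-P)/2$. It occurs once in $U$ and once, conjugated, in $U^\dagger$, so it contributes a frequency in $\{-1,0,1\}$. If $M_j$ rotations have angle $\theta_j$, then $C$ has degree at most $M_j$ in $\theta_j$.

We use the standard facts that Clifford gates can be applied to a stabiliser state, and the inner product of two stabiliser states computed, in time $\poly(N)$ with all phases included \cite{bravyi}. Evaluation at Clifford angles also appears in \cite{mitarai,nemkov}.

\begin{proof}[Proof of Theorem \ref{thm:clifford}]
Take $\Lambda=\{-1,0,1,2\}^M$, so that $G=\{0,\pi/2,\pi,3\pi/2\}^M$ has $4^M\in O(\poly(N))$ points. For $\bx\in G$ the circuit $U(\bx)$ is Clifford. By linearity, $C(\bx)$ is a combination of polynomially many inner products of stabiliser states. Compute these values and apply the DFT.
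\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:corr}]
Take $\Lambda=\{-M,\dots,M\}^d$. Query the $(2M+1)^d\in O(\poly(N))$ points of $G$ and apply the DFT.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

\begin{proof}
Let $\Theta$ be the set of distinct sample points, and put
\begin{equation}
z(\bt)=\mu+\sum_{\bx\in\Theta}\big(C(\bx)-\mu\big)K(\bt-\bx),
\qquad
\eta=\sum_{i=1}^m|C(\bt_i)-\mu| .
\label{eq:z}
\end{equation}
By \eqref{eq:spike}, $z=C$ on $\Theta$ and $\|\hat z\|_1\le|\mu|+\eta$. Since $C$ is feasible for \eqref{eq:bpdn}, so is $z$. Every solution $g$ therefore has $\|\hat g\|_1\le|\mu|+\eta$.

Let $\delta=\|g-C\|_\infty$. Averaging $g-C$ gives $|\hat g_0-\mu|\le\delta$, and so
\begin{equation}
h-2\delta\;\le\;|g(\bt^*)-\hat g_0|\;\le\;\|\hat g\|_1-|\hat g_0|\;\le\;\eta+\delta .
\label{eq:general}
\end{equation}
Hence $\delta>h/4$ whenever $\eta<h/4$. Each term of $\eta$ has second moment $\sigma^2$, so $\E\eta\le m\sigma$. Markov's inequality gives $\Pr(\eta\ge h/4)\le4m\sigma/h$.
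\end{proof}

\section{Other formulations}
\label{app:variants}

This appendix is not needed for Theorem~\ref{thm:main}. It adapts the same comparison to two other ways of posing the recovery problem.

\subsection{The penalised problem}

BPDN is also written, as in the main text of \cite{frdc}, in the form
\begin{equation}
\min_g\ \frac12\sum_{i=1}^m|g(\bt_i)-y_i|^2+\lambda\|\hat g\|_1,\qquad\lambda>0 .
\label{eq:lasso}
\end{equation}
A solution of \eqref{eq:lasso} solves \eqref{eq:bpdn} with $\epsilon$ equal to its own mean squared residual. Theorem~\ref{thm:main} therefore applies unchanged whenever that residual is at least $\epsilon_0$, and in particular when $\lambda$ is tuned to the noise level. If $\lambda$ is small enough to overfit the noise, we obtain a smaller lower bound on the error. It depends on $m$, but for a narrow gorge it is still inverse polynomial for each polynomial sample size.

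\begin{proposition}[Arbitrary tuning]
With probability at least $1-2m\sigma/h$, for all data $y_i$, every solution of \eqref{eq:lasso} with any $\lambda>0$, or of \eqref{eq:bpdn} with any $\epsilon\ge0$, satisfies $\|g-C\|_\infty>h/(4m+4)$.
\end{proposition}

\begin{proof}
Keep the notation of Appendix~\ref{app:main}. The function $\hat g_0+\sum_{\bx\in\Theta}(g(\bx)-\hat g_0)K(\bt-\bx)$ has the same residual as $g$. Optimality of $g$ gives
\begin{equation}
\|\hat g\|_1-|\hat g_0|\le\sum_{\bx\in\Theta}|g(\bx)-\hat g_0|\le\eta+2m\delta .
\end{equation}
The first two inequalities of \eqref{eq:general} hold for any $g$, so $(2m+2)\delta\ge h-\eta$. Finally, $\Pr(\eta\ge h/2)\le2m\sigma/h$.
\end{proof}

\subsection{Samples off the grid}

Off the grid the spikes overlap slightly, and the standard diagonal dominance argument corrects for this.

\begin{proposition}[General sampling]
Let $\Lambda\subset\mathbb Z^d$ be any finite set containing $0$ and the spectrum of $C$. Draw the sample points independently and uniformly from the torus, or from any finite subgroup on which the modes in $\Lambda$ are orthonormal. Then Theorem~\ref{thm:main} holds with $1-4m\sigma/h$ replaced by $1-10m^2\sigma/h$.
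\end{proposition}

\begin{proof}
Define $K$ by \eqref{eq:K} with $n=|\Lambda|$, so that still $K(0)=\|\hat K\|_1=1$. Put $A_{ij}=K(\bt_i-\bt_j)$ for $i\ne j$ and $A_{ii}=0$. Orthonormality and \eqref{eq:cs} give $\E|A_{ij}|\le n^{-1/2}\le\sigma/h$. By Markov's inequality, except with probability at most $(2m^2+8m)\sigma/h\le10m^2\sigma/h$, we have
\begin{equation}
\sum_{i,j}|A_{ij}|\le\frac12\qquad\text{and}\qquad\eta<\frac h8 .
\end{equation}
On this event $\|(I+A)a\|_1\ge\frac12\|a\|_1$ for all $a\in\mathbb C^m$. So the system $(I+A)a=(C(\bt_i)-\mu)_i$ has a solution, with $\|a\|_1\le2\eta$. The function $z=\mu+\sum_ja_jK(\bt-\bt_j)$ agrees with $C$ at the sample points and has $\|\hat z\|_1\le|\mu|+2\eta$. Thus \eqref{eq:general} holds with $2\eta$ in place of $\eta$, and $\delta>h/4$.
\end{proof}

\end{document}
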